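# Conservative Policy Iteration for Zero-Sum POSGs at Rate $\tilde O(1/k)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative policy iteration keeps one policy per player and repeatedly mixes it with a greedy policy. Escudie, Sabatelli and Dibangoye (2026) state an asymptotic convergence theorem for such a scheme in zero-sum partially observable stochastic games (zs-POSGs), under a consistency condition on its backups. We show that their scheme can fail at horizon two. We then give a version that needs no such condition. After $k$ updates, its current policies have exploitability $\tilde O(N^2/k)$ with high probability, where $N$ is the number of history–action pairs. The bound is uniform over payoffs and initial policies. The method uses only exact greedy backups and averaging, and its speed comes from a randomised step-size rule. The best earlier bound we know for such updates that is uniform over payoffs is $k^{-1/(P-2)}$, where $P$ counts the deterministic policies of both players.

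## 1 Introduction

Players in a partially observable stochastic game choose their actions from private histories. Occupancy states turn the zero-sum case into a dynamic program, which can be approximated by heuristic search (Delage et al., 2023). Such solvers store a value function on a space of high dimension. Conservative policy iteration (CPI), introduced for one agent by Kakade and Langford (2002), stores only a policy and moves it part of the way towards a greedy one.

Escudie, Sabatelli and Dibangoye (2026), henceforth ESD, bring this idea to zs-POSGs. Their algorithm solves a linear program at each stage and averages the solution into the current decision rule. Their Theorem 2 asserts almost sure convergence to the Nash set for Robbins–Monro step sizes. It assumes that the linear programs approximate a limiting dynamics well enough, and it gives no rate.

Averaging greedy policies is also the principle of fictitious play (Brown, 1951; Robinson, 1951). Its convergence is known for general step sizes and perturbations (Leslie and Collins, 2006) and in extensive-form games (Heinrich et al., 2015). Its speed is much less well understood. The general bound is $O(k^{-1/(P-2)})$ (Shapiro, 1958; Gidel et al., 2017), and in a POSG the number $P$ can be doubly exponential in the horizon. Karlin's conjectured rate $k^{-1/2}$ is false (Daskalakis and Pan, 2014; Wang, 2025). With steps $1/k$, the exponent can be arbitrarily small even without ties (Abernethy et al., 2026). Hough (2026) proves convergence for monotone problems and leaves the rate on polytopes open. Markakis and Santorinaios (2026) propose to optimise the step instead of prescribing it.

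In continuous time, fictitious play has rate $1/t$ (Harris, 1998). This does not give an iteration bound, because the greedy policies may switch arbitrarily often. What is needed is a rule that follows the continuous dynamics closely while making few switches.

We give such a rule. Both players move towards their greedy policies until one of these policies changes. Occasionally, one player takes an extra step of random length. An entropy argument shows that these rare steps control both the number of switches and the discretisation error. The result is a last-iterate bound of $\tilde O(N^2/k)$ in every finite-horizon zs-POSG. To our knowledge, no earlier step-size rule for these updates has a $1/k$ bound with a polynomial constant that is uniform over payoffs. We also show by example why the backup and the averaging rule of ESD are changed.

## 2 Preliminaries

**Definition 1.** A finite-horizon zs-POSG has finite sets of hidden states, actions, private observations and public observations. It also has a transition kernel, an initial distribution, a horizon $T$, and a reward $r$ that player 2 pays to player 1 at each stage.

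A history $h$ of player $i$ lists its own actions, its private observations and the public observations. A policy gives a distribution over actions at each history. Let $N_i$ be the number of pairs $(h,a)$ of player $i$, and let $N=N_1+N_2$.

We scale rewards so that $|r|\le 1/T$. Logarithms are natural unless a base is shown. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.1 Plans and greedy backups

The *plan* of a policy of player 1 is the vector $x\in[0,1]^{N_1}$ whose entry $x(h,a)$ is the product of the player's action probabilities along $(h,a)$. Plans $y$ of player 2 are defined likewise. The plans of a player form a polytope whose vertices are the $0/1$ plans of deterministic policies. The expected payoff is a bilinear form $J(x,y)$ (von Stengel, 1996), and $|J|\le1$ on plans. The exploitability is
$$
\operatorname{gap}(x,y)=\max_{x'}J(x',y)-\min_{y'}J(x,y')\in[0,2].
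$$
It vanishes exactly at Nash equilibria.

Order the coordinates by stage, with a fixed order within each stage. For any $Y\in\mathbb R^{N_2}$, let $g_1(Y)$ be the lexicographically largest deterministic plan maximising $J(\cdot,Y)$. Define $g_2(X)$ in the same way, minimising $J(X,\cdot)$. One backward pass computes each of these *greedy backups*, by taking the first optimal action at every history. They are the worst-case responses found in the fixed-policy evaluation of ESD.

A *conservative update* with step sizes $\alpha^1_k,\alpha^2_k\in[0,1]$ is
$$
x_{k+1}=(1-\alpha^1_k)x_k+\alpha^1_k\,g_1(y_k),\qquad
y_{k+1}=(1-\alpha^2_k)y_k+\alpha^2_k\,g_2(x_k). \tag{1}
$$
Write $x(h)=\sum_a x(h,a)$. Wherever $x_{k+1}(h)>0$, update (1) averages the greedy action into the decision rule with weight $\alpha^1_k\,g_1(y_k)(h)/x_{k+1}(h)$. This is the reach-weighted averaging of Heinrich et al. (2015).

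## 3 Cumulative Plans

Update (1) differs from that of ESD in its backup and in its averaging weights. We first explain both changes. We then write (1) in coordinates in which its steps can be undone. Proofs are in Appendix A.

### 3.1 Two obstructions

At stage $t$, the linear program of ESD fixes both players' earlier rules and the focal player's later rules. It chooses the focal rule that maximises the worst-case reward from stage $t$ onwards.

**Proposition 1.** *There are two games of horizon two on which Algorithm 1 of ESD produces identical iterates, given the same initial policies, step sizes, exploration and tie-breaking. At every iteration, the two exploitabilities sum to at least a fixed positive constant. Almost sure convergence to the Nash set therefore fails in at least one of the games.*

The cause is that a late decision rule cannot react to earlier rewards. This difficulty is known from subgame solving (Burch et al., 2014; Sokota et al., 2023).

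Replacing the backup is not enough. ESD use the same averaging weight at every history, as do Hendon et al. (1996).

**Proposition 2.** *There are a zs-POSG, an initial joint policy and constants $\bar\alpha,c_0>0$ with the following property. Suppose that the greedy action is averaged into the decision rule at every history with the same weight $\alpha_k\le\bar\alpha$. Then the exploitability is at least $c_0$ at every iteration.*

### 3.2 Unit moves

We store a joint policy as $Z=(X,Y)=(w_1x,w_2y)$ with masses $w_1,w_2>0$. Each mass is the sum of that player's stage-0 coordinates. Greedy backups are unchanged by positive scaling. Adding $\ell\,g_1(Y)$ to $X$ is therefore a conservative update with step size $\ell/(w_1+\ell)$.

**Definition 2.** Let $G(Z)=(g_1(Y),g_2(X))$. The two *solo moves* and the *joint move* on $\mathbb R^N$ are
$$
F_1Z=(X+g_1(Y),\,Y),\qquad F_2Z=(X,\,Y+g_2(X)),\qquad FZ=Z+G(Z).
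$$

We measure progress with
$$
D(Z)=\max_xJ(x,Y)-\min_yJ(X,y),\qquad W(Z)=D(Z)+|w_1-w_2|.
$$
Both functions are convex. Since $w_1\operatorname{gap}(x,y)=D(Z)+(w_1-w_2)\max_{x'}J(x',y)$, we have
$$
\operatorname{gap}(x,y)\le W(Z)/w_1. \tag{2}
$$
We also write $\varphi(Z)=J(g_1(Y),g_2(X))\in[-1,1]$.

### 3.3 Structure of the unit moves

The moves lose no information.

**Lemma 1.** *The maps $F_1$ and $F_2$ are bijective, and $F$ is injective.*

Their effect on $D$ is controlled by the bounded function $\varphi$.

**Lemma 2.** *For every $Z$,*
$$
-\varphi(Z)\le D(F_1Z)-D(Z)\le-\varphi(F_1Z),\qquad
\varphi(Z)\le D(F_2Z)-D(Z)\le\varphi(F_2Z).
$$
*Consequently $\varphi\circ F_1\le\varphi\le\varphi\circ F_2$, and*
$$
0\le D(FZ)-D(Z)\le\varphi(F_2Z)-\varphi(F_1Z).
$$

A player may have exponentially many deterministic plans. The tree of histories nevertheless allows few switches along any line.

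**Lemma 3.** *The level sets of $g_i$ are convex, and $g_i$ takes at most $N_i$ values on any line. Moreover, there are functions $\nu_i:\mathbb R^N\to[0,N_{3-i}]$ such that*
$$
\mathbf 1\{G(F_iZ)\ne G(Z)\}=\nu_i(F_iZ)-\nu_i(Z).
$$

## 4 Conservative Policy Iteration

### 4.1 The step-size rule

The algorithm runs in epochs $j=1,2,\dots$, with parameters
$$
s_j=2^j,\qquad p_j=4^{-j},\qquad \lambda_j=j+\lceil\log N\rceil,\qquad n_j=N\lambda_j16^j.
$$
Epoch $j$ has a clock with $n_j$ ticks. Each tick is *marked* independently with probability $p_j$. The algorithm jumps over most ticks, and it samples the distance to the next mark directly.

**Algorithm 1.** Start from any joint policy, with $w_1=w_2=1$. In each epoch $j$, set $n=1$ and repeat the following while $n\le n_j$.

1. **Solo update.** If tick $n$ is marked, draw a player $i$ uniformly. Independently draw $L$ from the geometric law on $\{1,2,\dots\}$ with mean $s_j$. Add $L$ times player $i$'s greedy plan to its cumulative plan.
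2. **Step length.** Find the least integer $\ell\ge1$ such that $G(Z+\ell G(Z))\ne G(Z)$, or tick $n+\ell$ is marked, or $n+\ell>n_j$.
3. **Joint update.** Set $Z\leftarrow Z+\ell G(Z)$ and $n\leftarrow n+\ell$.

Every solo or joint update has the form (1) and counts as one update. All iterates are valid policies, and they are fully mixed if the initial policy is. By Lemma 3, bisection finds $\ell$ with $O(\lambda_j)$ greedy backups. The algorithm sees the game only through these backups.

### 4.2 Convergence

**Theorem 1.** *Let $(x_k,y_k)$ be the joint policy after $k$ updates of Algorithm 1. For every finite-horizon zs-POSG, every initial joint policy and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\operatorname{gap}(x_k,y_k)\le \frac{C\,N^2\log(Nk)}{k}\,\log^2\!\Big(\frac{\log 4k}{\delta}\Big)\qquad\text{for all }k\ge1.
$$
*In particular, the iterates converge almost surely to the Nash set. Each player's step sizes satisfy $\sum_k\alpha^i_k=\infty$ and $\sum_k(\alpha^i_k)^2<\infty$ almost surely. For fixed $\delta$, exploitability $\varepsilon$ is reached with $\tilde O(N^2/\varepsilon)$ greedy backups in total.*

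The proof is in Appendix B. Joint moves preserve the Shannon entropy of $Z$, and random solo moves can only increase it. Over an epoch, the entropy can grow by at most $O(N\lambda_j)$. At most ticks, the law of $Z$ is therefore nearly invariant under solo moves. By Lemmas 2 and 3, the error and the switch indicator are controlled by differences of bounded functions along these moves. Both then have small expectation.

Several ingredients have earlier sources:

- The function $D$ is the usual energy of fictitious play (Abernethy et al., 2021).
- Ostrovski and van Strien (2011) study the conservative structure of the continuous flow.
- Merging repeated greedy steps appears in Gass et al. (1996).
- Devroye et al. (2013) use random-walk perturbations to limit switches against an oblivious adversary. Here the opponent reacts to the perturbations.
- Deducing near-invariance from small entropy increments is a technique from random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015).

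No rule with a common step size can improve on the order $1/k$.

**Proposition 3.** *In matching pennies, start (1) at exploitability $\gamma>0$. Any choice of steps with $\alpha^1_k=\alpha^2_k$ gives $\operatorname{gap}(x_k,y_k)\ge1/(k+1/\gamma)$.*

Algorithm 1 uses player-specific steps, which this lower bound does not cover.

## 5 Comparison with Existing Guarantees

**Theorem 1 vs the theorem of ESD.** Theorem 1 removes the consistency condition and replaces asymptotic convergence by a bound on every iterate. It changes the backup and the averaging weights, for the reasons given in Propositions 1 and 2. It also selects particular Robbins–Monro steps. Some selection is unavoidable, since steps $1/k$ admit no game-independent exponent (Abernethy et al., 2026).

**Theorem 1 vs fictitious play.** The backup and the averaging are those of extensive-form fictitious play. The step sizes alone improve the guarantee from $k^{-1/(P-2)}$ to $\tilde O(N^2/k)$. This is faster than the rate Karlin conjectured, and it has the order of the continuous-time rate. The case $T=1$ covers all zero-sum matrix games.

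**Theorem 1 vs regret minimisation.** The guarantee for CFR has order $k^{-1/2}$ (Zinkevich et al., 2007). Regularised first-order methods reach $1/k$ with a better dependence on $N$ than ours (Hoda et al., 2010; Fan et al., 2024). Theorem 1 does not improve on those methods. It shows that the same order is attainable without a regulariser, a prediction step or numerical payoff feedback.

## 6 Conclusion

Greedy backups and conservative averaging solve every finite-horizon zs-POSG at rate $\tilde O(N^2/k)$ in the last iterate. Long joint steps follow the continuous dynamics, and rare solo steps keep the greedy policies from switching too often.

Three limitations remain. The rate requires exact backups and does not cover additive evaluation noise. The size $N$ is exponential in the horizon, as for any explicit policy. Finally, we do not know whether the factor $N^2$ or the randomisation is necessary.

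## A Proofs

### A.1 Unit moves

**Proof of Lemma 1.** The inverse of $F_1$ is $(X,Y)\mapsto(X-g_1(Y),Y)$. The case of $F_2$ is symmetric.

Suppose that $FZ=FZ'$. Write $G(Z)=(x,y)$ and $G(Z')=(x',y')$, so that $X-X'=x'-x$ and $Y-Y'=y'-y$. By optimality, the four numbers
$$
J(x-x',Y),\quad J(x'-x,Y'),\quad J(X,y'-y),\quad J(X',y-y')
$$
are nonnegative. Their sum is $J(x-x',y'-y)+J(x'-x,y'-y)=0$, so all four vanish.

Thus $x$ and $x'$ are both optimal against $Y$ and against $Y'$. Each is lexicographically at least the other, so $x=x'$. Likewise $y=y'$, and hence $Z=Z'$. ∎

**Proof of Lemma 2.** Let $x=g_1(Y)$, $y=g_2(X)$ and $y'=g_2(X+x)$. Optimality of $y$ and $y'$ gives
$$
J(x,y')\le J(X+x,y')-J(X,y)\le J(x,y).
$$
The three terms are $\varphi(F_1Z)$, $D(Z)-D(F_1Z)$ and $\varphi(Z)$. This proves the claim for $F_1$, and the claim for $F_2$ is symmetric.

The function $D$ is a function of $X$ plus a function of $Y$. Its increment under $F$ is therefore the sum of its increments under $F_1$ and $F_2$. ∎

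**Proof of Lemma 3.** Take player 1. For a history $h$, let $g^h(Y)$ be the lexicographically largest optimal deterministic plan on the subtree rooted at $h$. A level set of $g^h$ is defined by strict and weak linear inequalities in $Y$, so it is convex. On a fixed line, the nonempty level sets are intervals. Let $c(h)+1$ be their number.

The plan $g^h$ consists of an action $a$ and the plans $g^{h'}$ at the histories $h'$ that directly follow $(h,a)$. For fixed $a$, the common refinement of their interval partitions has at most $1+\sum_{h'}c(h')$ parts. If $\mathcal A^1$ is the action set, it follows that
$$
c(h)\le|\mathcal A^1|-1+\sum_{h'\text{ child of }h}c(h').
$$
Summing over the tree gives $c(\text{root})\le N_1-1$. Player 2 is symmetric.

Let $\nu_1(Z)$ be the number of distinct plans $g_2(X-\ell g_1(Y))$ for $\ell=0,1,2,\dots$. It is at most $N_2$. Passing from $Z$ to $F_1Z$ adds $g_2(X+g_1(Y))$ to this list. By convexity of the level sets, the added plan is new exactly when it differs from $g_2(X)$. Since $F_1$ leaves $g_1(Y)$ unchanged, this proves the identity. Define $\nu_2$ symmetrically. ∎

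### A.2 Proof of Proposition 1

The rewards in this example and the next are given before rescaling.

Both players have actions $\pm1$ and observe nothing. The initial state pays $\theta a^1+3\cdot\mathbf 1\{a^2=-1\}$ and moves to state $a^1$. State $s\in\{\pm1\}$ pays $sa^2$. The two games have $\theta=1/2$ and $\theta=-1/2$.

Let $\mu$ be the mean of player 1's first action. Let $q$ be the probability that player 2's first action is $-1$, and let $b$ be the mean of its second action. Then $J=\theta\mu+3q+\mu b$.

The stage-1 programs do not involve $\theta$. At stage 0, player 1 maximises $\theta\mu-|\mu|$, and the unique solution is $\mu=0$. Player 2 minimises
$$
3q+|\theta+(1-q)b_++qb_-|,
$$
where $b_\pm\in[-1,1]$ are the means of its fixed second rule after first action $\pm1$. The second term is 2-Lipschitz in $q$, so the unique solution is $q=0$.

Every program thus returns the same rule in both games, and the iterates coincide by induction. For any joint policy,
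$$
\operatorname{gap}=3q+|\theta+b|+|\mu|-\theta\mu\ge|\theta+b|.
$$
Finally, $|b+\tfrac12|+|b-\tfrac12|\ge1$. ∎

### A.3 Proof of Proposition 2

We embed a ring oscillator of the kind studied by Glass and Pasternack (1978).

*The game.* There are four channels. Player 1 owns channels 1 and 3, and player 2 owns channels 2 and 4. An action sets one bit on each owned channel. At stage 0, the bit on channel $c$ is a sign $\sigma_c$. At later stages it means *stop* or *continue*, with ties broken towards *stop*. The hidden state records the play, and there are no observations.

Let $B_c=\sigma_c$ if channel $c$ never stops, and let $B_c=0$ otherwise. Extend the indices by $\sigma_{c+4}=-\sigma_c$ and $B_{c+4}=-B_c$. At the end, the owner of each channel $c\in\{1,\dots,4\}$ receives $B_c\sigma_{c-1}$ from the opponent. Fix a small $\eta>0$, let $\bar\alpha=\eta/2$, and choose $T$ with $0.99^{T-1}\le\eta/2$.

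*Greedy actions.* Write $m_c=\mathbb E\sigma_c$. Against a fixed opponent, a player's payoff is the sum of $m_{c-1}B_c-(\mathbb EB_{c+1})\sigma_c$ over its channels. On a channel that has not stopped, the greedy action is to continue exactly when $\sigma_cm_{c-1}>0$.

Start all continuation probabilities at $1/2$. On a running channel they then depend only on $c$ and $\sigma_c$, and we call them $q_c^\pm$. As long as they are all at most $0.99$, we have $|\mathbb EB_c|\le\eta/2$. The greedy sign on channel $c$ is then the sign of $m_{c-1}$ whenever $|m_{c-1}|>\eta$. We argue up to the first time at which some $q_c^\pm$ exceeds $0.99$.

*Phases.* Give update $k$ the duration $-\log(1-\alpha_k)\le\eta$. Averaging towards a fixed target for time $\tau$ multiplies the distance to that target by $e^{-\tau}$. Say that phase $c$ starts correctly if $\eta<m_{c-1}\le2\eta$ and
$$
u=(1-m_{c-2},\,1-m_{c-3},\,1-m_{c-4})\in Q=[0.45,0.7]\times[0.2,0.5]\times[0.05,0.4].
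$$
Choose the initial signs so that phase 1 starts correctly. Phase $c$ ends when $m_c$ first exceeds $\eta$, at which point $m_c\le2\eta$.

During the phase, $m_c$, $m_{c-1}$ and $m_{c-2}$ are averaged towards 1. So is $m_{c-3}$, except for a final period of length $O(\eta)$ in which $|m_c|\le\eta$. At the start, $1-m_c=2-u_3$. The phase therefore lasts $\log(2-u_3)+O(\eta)\in[0.4,0.7]$, and the next one starts from
$$
u'=\frac{(1,u_1,u_2)}{2-u_3}+O(\eta).
$$
The main term lies in $[0.51,0.63]\times[0.23,0.44]\times[0.10,0.32]$, which is interior to $Q$. For small $\eta$, every phase starts correctly.

*The continuation probabilities stay small.* Each $m_c$ changes sign once every four phases, within time $O(\eta)$ of the end of a phase. Hence each $q_c^\pm$ is averaged alternately towards 1 and towards 0. Each such period lasts at most 3, and each completed period after the first lasts at least 1. Every upward period thus starts at a value of at most $1/2$ and stays below $1-e^{-3}/2<0.98$. The threshold $0.99$ is never crossed.

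*Exploitability.* A best response earns at least $|m_{c-1}|-\eta/2$ from channel $c$. Throughout phase $c$ we have $m_{c-3}\ge1/2-O(\eta)$. The exploitability is therefore at least $\sum_{c=1}^4|m_c|-2\eta\ge1/4$. ∎

### A.4 Proof of Proposition 3

Represent the joint policy by its two mean actions $z_k\in[-1,1]^2$, whose product is the payoff. Then $\gamma_k:=\operatorname{gap}(x_k,y_k)=\|z_k\|_1$.

Testing the new policies against the old greedy policies gives $\gamma_{k+1}\ge(1-\alpha_k)\gamma_k$. The greedy pair lies in $\{\pm1\}^2$, so
$$
2\alpha_k=\|z_{k+1}-(1-\alpha_k)z_k\|_1\le2\gamma_{k+1}.
$$
Hence $\gamma_{k+1}\ge(1-\gamma_{k+1})\gamma_k$, which gives $1/\gamma_{k+1}\le1/\gamma_k+1$. ∎

## B Convergence of the Algorithm

We analyse Algorithm 1 one tick at a time. A solo update equals $F_i^L$, because a player's own move does not change its greedy plan. A joint update of length $\ell$ equals $F^\ell$, by the choice of $\ell$. Tick $n$ therefore acts as
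$$
Z_n'=\begin{cases}F_i^LZ_n&\text{if the tick is marked,}\\ Z_n&\text{otherwise,}\end{cases}
\qquad Z_{n+1}=FZ_n'.
$$
Call the tick a *switch* if $G(Z_{n+1})\ne G(Z_n')$. A joint update ends at a switch, just before a mark, or at the end of the epoch. In each epoch,
$$
\#\text{updates}\le1+2\,\#\text{marks}+\#\text{switches}. \tag{3}
$$

In Lemmas 4–6, we fix an epoch $j$ and run $m\le n_j$ ticks from an arbitrary deterministic state $Z_1$. Write $p=p_j$ and $s=s_j$, so that $ps^2=1$. Set
$$
b_j=p_jn_j=N\lambda_j4^j.
$$
All laws below have countable support. Let $\mathrm H$ denote Shannon entropy, and let $\Delta_n=\mathrm H(Z_{n+1})-\mathrm H(Z_n)$.

**Lemma 4 (Entropy budget).** *We have $\Delta_n\ge0$ and*
$$
\sum_{n\le m}\Big(\sqrt{\Delta_n}+\frac{\Delta_n}{p}\Big)\le Cb_j.
$$

**Proof.** Each coordinate of $Z_{n+1}-Z_1$ is a nonnegative integer, and it is at most the number of unit moves made. Its mean is at most $n(1+ps)\le2n_j$. A nonnegative integer variable with mean $\mu$ has entropy at most $1+\log(1+\mu)$. By subadditivity,
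$$
\mathrm H(Z_{n+1})\le N\big(1+\log(1+2n_j)\big)\le CN\lambda_j.
$$

The random choices of tick $n$ are independent of $Z_n$. Given these choices, $Z_{n+1}$ is an injective function of $Z_n$, by Lemma 1. Conditioning does not increase entropy, so $\Delta_n\ge0$.

Since $\mathrm H(Z_1)=0$, we obtain $\sum_n\Delta_n\le CN\lambda_j=Cpb_j$. Cauchy–Schwarz gives $\sum_n\sqrt{\Delta_n}\le\sqrt{Cn_jN\lambda_j}=\sqrt C\,b_j$. ∎

For a fixed tick $n$, let $\rho_0$ be the law of $Z_n$. For $i=1,2$, let $\rho_i$ be the law of $F_i^LZ_n$. The law of $Z_n'$ is
$$
\rho=(1-p)\rho_0+\tfrac p2\rho_1+\tfrac p2\rho_2.
$$
We write $\mathrm{TV}$ for total variation distance, with values in $[0,1]$.

**Lemma 5 (Near-invariance).**

*(a) Any two of $\rho_0,\rho_1,\rho_2$ are within total variation distance $s\sqrt{2\Delta_n}$.*

*(b) Let $\psi$ take values in an interval of length $B$, and let $i\in\{1,2\}$. If $f=\psi\circ F_i-\psi$ takes values in $[0,1]$, then*
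$$
\mathbb Ef(Z_n')\le2B\sqrt{2\Delta_n}+4\Delta_n/p.
$$

**Proof.** Let $\kappa_a=\mathrm{KL}(\rho_a\|\rho)$ for $a=0,1,2$. The entropy of the mixture is
$$
\mathrm H(\rho)=(1-p)\big(\mathrm H(\rho_0)+\kappa_0\big)+\tfrac p2\sum_{i=1}^2\big(\mathrm H(\rho_i)+\kappa_i\big).
$$
Lemma 1 gives $\mathrm H(\rho)=\mathrm H(Z_{n+1})$ and $\mathrm H(\rho_i)\ge\mathrm H(\rho_0)$. Since $1-p\ge p/2$,
$$
\kappa_0+\kappa_1+\kappa_2\le2\Delta_n/p=2s^2\Delta_n. \tag{4}
$$
For $a\ne a'$, the triangle inequality and Pinsker's inequality give
$$
\mathrm{TV}(\rho_a,\rho_{a'})\le\sqrt{\kappa_a/2}+\sqrt{\kappa_{a'}/2}\le\sqrt{\kappa_a+\kappa_{a'}}.
$$
This proves (a).

The geometric law is memoryless. Hence $\rho_i$ is the image under $F_i$ of $\frac1s\rho_0+(1-\frac1s)\rho_i$. Write $F_i\rho_i$ for the image of $\rho_i$. Bijections preserve total variation, so
$$
\mathrm{TV}(\rho_i,F_i\rho_i)=\tfrac1s\,\mathrm{TV}(\rho_0,\rho_i)\le\sqrt{2\Delta_n}.
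$$
It follows that $\mathbb E_{\rho_i}f\le B\sqrt{2\Delta_n}$.

It remains to pass from $\rho_i$ to $\rho$. Pointwise, $\rho\le2\rho_i+2(\sqrt\rho-\sqrt{\rho_i})^2$. The standard Hellinger bound is $\sum_Z(\sqrt{\rho(Z)}-\sqrt{\rho_i(Z)})^2\le\kappa_i$. Since $0\le f\le1$,
$$
\mathbb E_\rho f\le2\,\mathbb E_{\rho_i}f+2\kappa_i.
$$
Together with (4), this proves (b). ∎

**Lemma 6 (One epoch).** *Over the $m$ ticks, the expected number of marks and switches is at most $CNb_j$. Moreover,*
$$
\mathbb E\max_Z\big(W(Z)-W(Z_1)\big)\le Cb_j,
$$
*where the maximum is over $Z_1$ and all states reached after a unit move.*

**Proof.** *Switches.* A switch at tick $n$ requires $G(F_iZ_n')\ne G(Z_n')$ for some $i$. Apply Lemma 5(b) to the functions $\nu_1$ and $\nu_2$ of Lemma 3. This gives
$$
\mathbb P(\text{tick }n\text{ is a switch})\le2N\sqrt{2\Delta_n}+8\Delta_n/p.
$$
By Lemma 4, the sum over $n$ is at most $CNb_j$. The expected number of marks is $pm\le b_j$.

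*Joint moves.* Let $e_n=D(Z_{n+1})-D(Z_n')$, which is nonnegative by Lemma 2. Apply Lemma 5(b) with $\psi=-\varphi/2$ for $i=1$ and with $\psi=\varphi/2$ for $i=2$. In both cases $B=1$, and $f\in[0,1]$ by Lemma 2. The same lemma bounds $e_n$ by twice the sum of these two functions $f$ at $Z_n'$. Hence
$$
\mathbb Ee_n\le8\sqrt{2\Delta_n}+16\Delta_n/p. \tag{5}
$$

*Solo moves.* Let $\zeta_n$ be $-L$ if player 1 moves alone at tick $n$, $+L$ if player 2 does, and $0$ otherwise. It is independent of the past. It has mean zero, and $\mathbb E\zeta_n^2\le2ps^2=2$. Define $e_n'$ by
$$
D(Z_n')-D(Z_n)=\zeta_n\varphi(Z_n)+e_n'.
$$
The lower bounds of Lemma 2, with $\varphi\circ F_1\le\varphi\le\varphi\circ F_2$, show that $e_n'\ge0$.

The geometric law satisfies $\mathbb P(L\ge\ell)=s\,\mathbb P(L=\ell)$. The upper bounds of Lemma 2 therefore give
$$
\mathbb E\big[D(F_i^LZ_n)-D(Z_n)\big]
\le(-1)^i\sum_{\ell\ge1}\mathbb P(L\ge\ell)\,\mathbb E\varphi(F_i^\ell Z_n)
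=(-1)^is\,\mathbb E_{\rho_i}\varphi.
$$
Each player moves alone with probability $p/2$. By Lemma 5(a),
$$
\mathbb Ee_n'\le\tfrac{ps}2\big(\mathbb E_{\rho_2}\varphi-\mathbb E_{\rho_1}\varphi\big)\le ps\,\mathrm{TV}(\rho_1,\rho_2)\le\sqrt{2\Delta_n}. \tag{6}
$$

*The maximum.* A solo update moves along a segment and $W$ is convex, so it suffices to consider the states $Z_n$ and $Z_n'$. At tick $n$, the difference $w_2-w_1$ changes by $\zeta_n$. Thus
$$
\max_Z\big(W(Z)-W(Z_1)\big)\le\sum_{n\le m}(e_n+e_n')+\max_{l\le m}\Big|\sum_{n\le l}\zeta_n\varphi(Z_n)\Big|+\max_{l\le m}\Big|\sum_{n\le l}\zeta_n\Big|.
$$
The first sum has expectation at most $Cb_j$, by (5), (6) and Lemma 4. The other two sums are martingales with variance at most $2n_j$. By Doob's $L^2$ inequality, each maximum has expectation at most $2\sqrt{2n_j}\le3b_j$. ∎

Lemma 6 holds from every starting state. A standard stopping argument, as in Khas'minskii's lemma, turns it into an exponential tail bound.

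**Lemma 7 (Tails).** *Let $(S_l)_{l\ge0}$ be adapted to $(\mathcal F_l)$, with increments at most $b>0$. Suppose that $\mathbb E[\sup_{l'\ge l}(S_{l'}-S_l)\mid\mathcal F_l]\le b$ for all $l$. Then, for every integer $M\ge1$,*
$$
\mathbb P\Big(\sup_l(S_l-S_0)>3bM\Big)\le2^{-M}.
$$

**Proof.** Let $\tau_0=0$. Let $\tau_{a+1}$ be the first $l>\tau_a$ with $S_l-S_{\tau_a}>2b$, or $\infty$ if there is none. On $\{\tau_a<\infty\}$, Markov's inequality gives $\mathbb P(\tau_{a+1}<\infty\mid\mathcal F_{\tau_a})\le1/2$. Hence $\mathbb P(\tau_M<\infty)\le2^{-M}$.

The process rises by at most $3b$ between consecutive stopping times. If $\tau_M=\infty$, its total rise is at most $3bM$. ∎

**Proof of Theorem 1.** *Tail bounds.* Condition on the past at the start of epoch $j$. We apply Lemma 7 to two processes, both frozen when the epoch ends.

The first counts marks and switches, and it is indexed by ticks. Its increments are at most 2. By Lemma 6, the hypothesis holds with $b=CNb_j$.

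The second is $W$, indexed by unit moves, with the filtration generated by those moves. Each move changes $W$ by at most 2. After a joint move a new tick begins, and Lemma 6 applies. After a solo move, memorylessness shows that the current tick has on average $s_j$ further moves, after which Lemma 6 applies. Since $s_j\le b_j$, the hypothesis holds with $b=Cb_j$.

Take $M_j=\lceil\log_2(4j^2/\delta)\rceil$ for both processes. The total failure probability over all epochs is at most $\sum_j\delta/(2j^2)<\delta$. We work on the complementary event.

*The rate.* The numbers $b_jM_j$ grow by a factor of at least 4 per epoch, and initially $W\le2$. Suppose that update $k$ belongs to epoch $j$. Summing over epochs and using (3), we obtain
$$
k\le CNb_jM_j=CN^2\lambda_jM_j4^j,\qquad W\le Cb_jM_j. \tag{7}
$$
For $j\ge2$, both masses are at least $n_{j-1}\ge n_j/32$. By (2),
$$
\operatorname{gap}(x_k,y_k)\le CM_j4^{-j}. \tag{8}
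$$
This also holds for $j=1$, since the exploitability is at most 2.

Let $R=1+\lfloor\log_4k\rfloor$. If $j\le R$, then (7) and (8) give
$$
\operatorname{gap}(x_k,y_k)\le CN^2\lambda_RM_R^2/k.
$$
If $j>R$, then (8) gives $\operatorname{gap}(x_k,y_k)\le CM_R4^{-R}\le CM_R/k$, because $M_j4^{-j}$ is decreasing. Now $\lambda_R\le C\log(Nk)$ and $M_R\le C\log(\log(4k)/\delta)$. This proves the stated bound.

Since $\delta$ is arbitrary, the exploitability tends to zero almost surely. It is continuous on the compact policy space, so the iterates converge to the Nash set.

*Backups.* Let $j$ be the first epoch for which the right side of (8) is at most $\varepsilon$. For fixed $\delta$, we have $4^j=\tilde O(1/\varepsilon)$. By (7), at most $\tilde O(N^2/\varepsilon)$ updates occur up to the end of this epoch. Each uses $O(\lambda_j)$ backups.

*Step sizes.* Every $\alpha^i_k$ is less than 1. The product of the factors $1-\alpha^i_k$ so far equals $1/w_i$, which tends to zero. Hence $\sum_k\alpha^i_k=\infty$.

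In an epoch $j\ge2$, an update of length $\ell$ has step sizes at most $32\ell/n_j$. Two ticks at distance $d$ lie in the same joint update with probability at most $(1-p_j)^d$. The squared lengths of the joint updates therefore have expected sum at most $2n_j/p_j$. For solo updates, the expected sum is at most $2n_j$. Thus
$$
\mathbb E\sum_{k\text{ in epoch }j}(\alpha^i_k)^2\le\frac{C}{p_jn_j}\le C4^{-j}.
$$
Summing over $j$ shows that $\sum_k(\alpha^i_k)^2<\infty$ almost surely. ∎
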